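# Rank-Based Procedures under Heteroscedasticity: Least Favourable Distributions for Nonparametric Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the equality of the relative effects of $d$ groups is assumed, the limit distribution of a quadratic rank statistic depends on the eigenvalues of an unknown covariance matrix. We ask how large these eigenvalues can be. For every $d$ and all sample sizes, one configuration of nested distributions is shown to maximize all partial sums of the ordered eigenvalues simultaneously. No symmetry is assumed, and ties and nontransitive distributions are allowed. For continuous data this yields the exact asymptotic size of the Kruskal-Wallis test in the several sample nonparametric Behrens-Fisher problem. In balanced designs and at nominal levels up to 5%, the test is asymptotically liberal unless all distributions coincide. The size of the 5%-test is about 11% and tends to $0.110$ as $d\to\infty$. Corrected critical values, unbalanced designs and general factorial hypotheses are also considered.

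## 1 Introduction

Rank procedures are often applied to experiments in which the groups differ in spread or shape. Equality of the distribution functions $F_1,\dots,F_d$ is then not a plausible hypothesis. The question of interest is whether some group tends to larger values than the others.

For two samples this tendency is measured by $w=\int F_1\,dF_2$, and the worst case under the hypothesis $w=\frac12$ has long been known. The variance of the rank estimator $\widehat w$ is at most $w(1-w)/\min(n_1,n_2)$, see van Dantzig (1951), Birnbaum and Klose (1957) and, for an empirical version, Brunner and Konietschke (2025). The bound is attained if one distribution lies in a gap of the other. Potthoff (1963) used it to construct a conservative Wilcoxon test, and Pratt (1964) computed asymptotic levels of the usual test under unequal dispersions.

For several samples, Brunner et al. (2017) studied hypotheses about the effects $p_i=\int G\,dF_i$, where $G=\frac1d\sum_jF_j$. They derived the asymptotic covariance matrix $\mathbf V$ of the rank estimators and calibrated an ANOVA-type statistic by estimating its eigenvalues. Their simulations include the Kruskal-Wallis test under $H_0^p:p_1=\dots=p_d$. For four heteroscedastic normal samples of size 30, it rejected in 6.6% of the runs at a nominal level of 5%. This leads to the question which eigenvalues $\mathbf V$ can have under $H_0^p$, and how large such a rejection rate can become.

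The sensitivity of their test to unequal variability was already discussed by Kruskal and Wallis (1952). Later work has modified the statistic (Rust and Fligner, 1984) or clarified which hypothesis it tests (Vargha and Delaney, 1998; Brunner et al., 2021). The variance inequality of Hájek (1968) bounds a single contrast up to a constant factor. We are not aware of a sharp bound for the eigenvalues, or of a formula for the size, for any $d\ge3$. The two-sample inequality does not suffice here, since the pairwise estimators are correlated and the pairwise effects need not equal $\frac12$ under $H_0^p$.

The present paper answers both questions. For $n_1\ge\dots\ge n_d$ and $N=\sum_i n_i$, the eigenvalues of $\mathbf V$ under $H_0^p$ are weakly majorized by the numbers
$$\frac{N}{4d^2}\cdot\frac{k(k-1)}{n_k},\qquad k=1,\dots,d,$$
and these numbers are attained. Table 1 shows the consequences for the Kruskal-Wallis test.

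**Table 1.** Asymptotic size of the nominal 5% Kruskal-Wallis test under $H_0^p$ (balanced design, continuous data) and the critical value which restores the size to 5%. The entries are numerical evaluations of the formulas in Theorem 6.1.

| $d$ | 2 | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Size | 0.110 | 0.111 | 0.114 | 0.115 | 0.116 | 0.117 | 0.110 |
| Nominal critical value | 3.8 | 6.0 | 7.8 | 9.5 | 11.1 | 16.9 | |
| Corrected critical value | 5.8 | 8.6 | 10.8 | 12.8 | 14.7 | 21.3 | |

Section 2 describes the model. The eigenvalue bounds are stated in Section 3 and applied to rejection probabilities in Section 4. Section 5 treats general factorial hypotheses, and Section 6 gives explicit results for one-way layouts. Limitations are discussed in Section 7. The proofs are collected in the Appendix.

## 2 Notations and Statistical Model

Let $X_{ik}\sim F_i$, $i=1,\dots,d$; $k=1,\dots,n_i$, be independent, where $d\ge2$ and $n_1\ge\dots\ge n_d$. Here $F_i=\frac12(F_i^++F_i^-)$ is the mean of the right- and left-continuous distribution functions. Let $w_{ji}=\int F_j\,dF_i$, and let $\widehat w_{ji}$ be its empirical version.

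To treat weighted and unweighted effects together, fix weights $\pi_1\ge\dots\ge\pi_d>0$ with sum 1 and put
$$q_i=\sum_j\pi_jw_{ji},\qquad \widehat q_i=\sum_j\pi_j\widehat w_{ji},\qquad s_k=\pi_1+\dots+\pi_k,\qquad s_0=0 .$$
Since $\sum_i\pi_iq_i=\frac12$, the hypothesis of equal effects is
$$H_0^\pi:\ q_1=\dots=q_d=\tfrac12 .$$
The weights $\pi_i=1/d$ give the effects $p_i$ and the hypothesis $H_0^p$. The weights $\pi_i=n_i/N$ give the effects $r_i$ of Kruskal and Wallis and a hypothesis $H_0^r$. In balanced designs the two hypotheses coincide.

The linear part of $\widehat w_{ji}-w_{ji}$ is
$$Z_{ji}=\frac1{n_i}\sum_{k}[F_j(X_{ik})-w_{ji}]-\frac1{n_j}\sum_{k}[F_i(X_{jk})-w_{ij}] .$$
The remainder is a degenerate two-sample U-statistic, so that for all distributions
$$E(\widehat w_{ji}-w_{ji}-Z_{ji})^2\le 1/(4n_in_j).\tag{2.1}$$

Define positive semidefinite matrices $\boldsymbol\Sigma_i$ by
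$$\mathbf u'\boldsymbol\Sigma_i\mathbf u=4\pi_i\operatorname{Var}\Big(\sum_j\pi_j(c_i-c_j)F_j(X_{i1})\Big),\qquad c_j=u_j/\sqrt{\pi_j},\tag{2.2}$$
and let $\boldsymbol\Sigma=\sum_i\boldsymbol\Sigma_i$. The unit vector $\mathbf e=(\sqrt{\pi_1},\dots,\sqrt{\pi_d})'$ satisfies $\boldsymbol\Sigma\mathbf e=\mathbf 0$. Collecting the terms of each sample shows that the linear part of $(\sqrt{\pi_i}\,\widehat q_i)_i$ has the covariance matrix $\sum_i\frac{\pi_i}{4n_i}\boldsymbol\Sigma_i$. Thus the asymptotic covariance matrices of $(\sqrt N\,\widehat p_i)_i$ and $(\sqrt{12n_i}\,\widehat r_i)_i$ are, respectively,
$$\mathbf V=\sum_i\frac N{4n_i}\boldsymbol\Sigma_i\quad(\pi_i=1/d)\qquad\text{and}\qquad 3\boldsymbol\Sigma\quad(\pi_i=n_i/N).\tag{2.3}$$

The vector of eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of a matrix is denoted by $\boldsymbol\lambda(\cdot)$. We write $\mathbf x\prec_w\mathbf y$ if, for every $m$, the sum of the $m$ largest entries of $\mathbf x$ is at most that of $\mathbf y$.

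We call the distributions *nested* if $F_k$ is uniform on $\{x:k-1<|x|<k\}$ for each $k$. Then all $w_{ji}$ equal $\frac12$, so $H_0^\pi$ holds for any weights. Moreover, $2F_j(X_{k1})-1$ equals $\operatorname{sgn}X_{k1}$ for $j<k$ and $0$ for $j>k$. Hence
$$\boldsymbol\Sigma_k=\mathbf h_k\mathbf h_k',\qquad \mathbf h_k=(-\sqrt{\pi_1\pi_k},\dots,-\sqrt{\pi_{k-1}\pi_k},\,s_{k-1},0,\dots,0)'.\tag{2.4}$$
The $\mathbf h_k$ are weighted Helmert contrasts. They are orthogonal, and $\|\mathbf h_k\|^2=s_{k-1}s_k$.

## 3 Asymptotic Results

The main result states that the nested distributions are extremal among all distributions with equal effects.

**Theorem 3.1 (Majorization of the Eigenvalues).** *Under $H_0^\pi$,*
$$\sum_{k=1}^m\lambda_k(\boldsymbol\Sigma)\le\sum_{k=d-m+1}^ds_{k-1}s_k,\qquad m=1,\dots,d .$$
*For the nested distributions equality holds for all $m$.*

For unequal sample sizes, $\mathbf V$ is in general not a multiple of $\boldsymbol\Sigma$. A further argument gives the sharp bound in this case too.

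**Theorem 3.2 (Unweighted Effects).** *Under $H_0^p$,*
$$\boldsymbol\lambda(\mathbf V)\prec_w\frac N{4d^2}\Big(\frac{k(k-1)}{n_k}\Big)_{k=1,\dots,d}.$$
*For the nested distributions the numbers on the right are the eigenvalues of $\mathbf V$.*

For $d=2$ this is the asymptotic form of van Dantzig's bound at $w=\frac12$. In balanced designs the opposite extreme is given by identical distributions.

**Theorem 3.3 (Lower Bound for the Trace).** *Let $\pi_i=1/d$ and let the $F_i$ be continuous. Under $H_0^p$ we have $\operatorname{tr}\boldsymbol\Sigma\ge(d-1)/3$, with equality if and only if $F_1=\dots=F_d$.*

## 4 Test Statistics

For continuous data the Kruskal-Wallis statistic is
$$K_N=\frac N{N+1}\sum_i12n_i\big(\widehat r_i-\tfrac12\big)^2 .$$
Under $H_0^r$ it behaves asymptotically like $\sum_k3\lambda_k(\boldsymbol\Sigma)C_k^2$, where the $C_k$ are independent standard normal variables.

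Majorization of the weights orders the tail probabilities of such sums only beyond a threshold. Thresholds were given by Bock et al. (1987), Bakirov (1995) and Roosta-Khorasani and Székely (2015). In the last two papers the threshold for this case is twice the mean, which would cover the balanced 5%-test only for $d\le4$. We use the approach of these papers with a different bound for a mode.

For $\boldsymbol\theta\in[0,\infty)^\nu$ with largest entries $\theta_{[1]}$ and $\theta_{[2]}$, let
$$x_0(\boldsymbol\theta)=\frac{\nu+2}{\nu+4}\Big(\sum_k\theta_k+2\theta_{[1]}+2\theta_{[2]}\Big),$$
and let $x_0=0$ if $\nu=1$. The function $x_0$ is nondecreasing with respect to $\prec_w$.

**Lemma 4.1 (Comparison of Tails).** *If $\boldsymbol\theta\prec_w\boldsymbol\theta^*$ in $[0,\infty)^\nu$, $x>0$ and $x\ge x_0(\boldsymbol\theta^*)$, then*
$$P\Big(\sum_k\theta_kC_k^2>x\Big)\le P\Big(\sum_k\theta_k^*C_k^2>x\Big).$$

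**Theorem 4.2 (Asymptotic Size).** *Assume that $n_i/N\to\pi_i>0$ as $N\to\infty$. Let $\mathcal H_N$ be the set of all continuous $\mathbf F=(F_1,\dots,F_d)$ satisfying $H_0^r$, and put*
$$\boldsymbol\Lambda=(3s_{k-1}s_k)_{k=2,\dots,d},\qquad Q^*=\sum_{k=2}^d3s_{k-1}s_k\,C_k^2 .$$
*Then, for every positive $x\ge x_0(\boldsymbol\Lambda)$,*
$$\sup_{\mathbf F\in\mathcal H_N}P_{\mathbf F}(K_N>x)\longrightarrow P(Q^*>x).$$

Let $x_\alpha^*$ be the $(1-\alpha)$-quantile of $Q^*$. The test which rejects for $K_N>\max\{x_\alpha^*,x_0(\boldsymbol\Lambda)\}$ therefore has asymptotic level $\alpha$, uniformly over $\mathcal H_N$. If $x_\alpha^*\ge x_0(\boldsymbol\Lambda)$, no smaller critical value has this property. For $d=2$ the test is asymptotically that of Potthoff (1963).

## 5 Extensions to General Factorial Hypotheses

Main effects and interactions are tested by hypotheses $\mathbf T\mathbf p=\mathbf 0$, where $\mathbf T$ is an orthogonal projection and $\mathbf p=(p_1,\dots,p_d)'$. The limit distribution of the ANOVA-type statistic is determined by $\boldsymbol\lambda(\mathbf{TV})$ (Brunner et al., 2017). The effects need not be equal under such a hypothesis, so Theorem 3.2 does not apply. A slightly weaker bound holds without any hypothesis.

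**Theorem 5.1 (Arbitrary Effects).** *For all $F_1,\dots,F_d$ and every orthogonal projection $\mathbf T$,*
$$\boldsymbol\lambda(\mathbf{TV})\prec_w\frac N{4d^2}\Big(\frac{k(k+1)}{n_k}\Big)_{k=1,\dots,d}\qquad\text{and}\qquad \operatorname{tr}(\mathbf{TV})\le\frac N{4d^2}\sum_{k=1}^d\frac{k(k-1)}{n_k}.$$

If $\mathbf T$ is the centering matrix, the nested distributions attain the trace bound.

## 6 Specific Designs

In the balanced one-way layout the threshold of Theorem 4.2 lies below the 5% critical value for every $d$. The full range of the asymptotic level can therefore be given.

**Theorem 6.1 (Balanced One-Way Layout).** *Let $n_1=\dots=n_d\to\infty$ and $0<\alpha\le0.05$. Let $\mathcal H$ be the set of all continuous $\mathbf F$ satisfying $H_0^p$, and put $\alpha_N(\mathbf F)=P_{\mathbf F}(K_N>\chi^2_{d-1,1-\alpha})$.*

*(a) We have $\inf_{\mathcal H}\alpha_N\to\alpha$ and*
$$\sup_{\mathcal H}\alpha_N\to\alpha_d^*=P\Big(\frac3{d^2}\sum_{k=2}^dk(k-1)C_k^2>\chi^2_{d-1,1-\alpha}\Big).$$

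*(b) For fixed $\mathbf F\in\mathcal H$, the limit of $\alpha_N(\mathbf F)$ exceeds $\alpha$ unless $F_1=\dots=F_d$.*

*(c) The test which rejects for $K_N>x_\alpha^*$ has asymptotic size exactly $\alpha$ over $\mathcal H$.*

*(d) As $d\to\infty$, $\alpha_d^*\to1-\Phi\big(\tfrac{\sqrt5}3\,\Phi^{-1}(1-\alpha)\big)$, where $\Phi$ is the standard normal distribution function.*

The worst case is approached within the normal model. For $F_k=N(0,\sigma^{2k})$ and $\sigma\to\infty$, bounded convergence shows that the matrices (2.2) tend to (2.4).

The results also restrict the degrees of freedom $f=\operatorname{tr}^2(\mathbf V)/\operatorname{tr}(\mathbf V^2)$ of the Box-type approximation used by Brunner et al. (2017). For statistics based on means, one large variance can push $f$ towards 1 whatever the number of groups. Here $f$ must grow linearly in $d$.

**Corollary 6.2 (Degrees of Freedom).** *In the balanced design, $f>\frac59(d-2)$ for all $\mathbf F\in\mathcal H$. For the nested distributions, $f<\frac59d$.*

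As an unbalanced example, take the allocation $4:3:2:1$ from the simulations of Brunner et al. (2017). Then $\boldsymbol\Lambda=(0.84,1.89,2.70)$ and $x_0(\boldsymbol\Lambda)\approx10.44$, which is below $\chi^2_{3,0.99}\approx11.34$. By Theorem 4.2, the nominal 1%-test has an asymptotic size of about 10.6% under $H_0^r$.

## 7 Discussion

The hypothesis of equal relative effects leaves the distributions almost unrestricted. Nevertheless, the eigenvalues of the covariance matrix have a single worst case. The largest sample lies in the middle, and every further sample is split into two halves which enclose the preceding ones.

The results have three limitations.

1. In unbalanced designs the nominal critical value may lie below $x_0(\boldsymbol\Lambda)$. The nested distributions then give only a lower bound for the size. Also, $H_0^r$ cannot be replaced by $H_0^p$ in Theorem 4.2, because the $r_i$ may differ although the $p_i$ are equal (Brunner et al., 2021).

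2. Theorems 3.1, 3.2 and 5.1 allow ties, but the sizes do not carry over to the tie-corrected statistic. In a balanced design, let $F_d$ be uniform on $\{-1,1\}$ and let all other observations be 0. The correction factor is then asymptotic to $3/d$, and the asymptotic level tends to $P(C_1^2>1)\approx0.317$ as $d\to\infty$.

3. We have not been able to decide whether $k(k+1)$ can be replaced by $k(k-1)$ in Theorem 5.1.

## 8 Appendix

**Reduction to the rank scale.** Let $G_\pi=\sum_j\pi_jF_j$. Let $U_1,\dots,U_d$ be uniform on $[0,1]$, independent of each other and of the data, and put
$$Y_i=2\big[(1-U_i)G_\pi^-(X_{i1})+U_iG_\pi^+(X_{i1})\big]-1,\qquad g_i(t)=2P(Y_i\le t)-1 .$$
The $\pi$-mixture of the laws of the $Y_i$ is uniform on $[-1,1]$. Thus $Y_j$ has the density $g_j'/2$, and
$$\sum_j\pi_jg_j(t)=t,\qquad 0\le g_j'\le\frac1{\pi_j},\qquad g_j(\pm1)=\pm1,\qquad 2q_j-1=EY_j=-\frac12\int g_j .\tag{8.1}$$
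Unless stated otherwise, integrals are over $[-1,1]$ with respect to $dt$.

For $j\ne i$, the conditional expectation of $\operatorname{sgn}(Y_i-Y_j)$ given the data is $\operatorname{sgn}(X_{i1}-X_{j1})$. Hence $E[g_j(Y_i)\mid X_{i1}]=2F_j(X_{i1})-1$. Replacing each $X_{i1}$ by $Y_i$ therefore preserves the effects and can only increase the forms (2.2). For continuous $F_i$ it leaves them unchanged. In the proofs of Theorems 3.1–3.3 and 5.1 we may thus assume that $X_{i1}=Y_i$.

**Representation of $\boldsymbol\Sigma$.** Let $\mathbf u\perp\mathbf e$, $c_j=u_j/\sqrt{\pi_j}$ and $\psi=\sum_j\pi_jc_jg_j$, so that $\psi(\pm1)=0$. By (2.2) and (8.1),
$$\mathbf u'\boldsymbol\Sigma\mathbf u=\sum_i\pi_i\operatorname{Var}(\phi_i),\qquad \phi_i=c_iY_i-\psi(Y_i).$$
We have $\sum_i\pi_iE\psi^2(Y_i)=\frac12\int\psi^2$. Integration by parts gives
$$-2\sum_i\pi_ic_iE[Y_i\psi(Y_i)]=-\int t\psi\psi'=\frac12\int\psi^2 .$$
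Consequently,
$$\mathbf u'\boldsymbol\Sigma\mathbf u=\sum_ju_j^2EY_j^2+\int\psi^2-\sum_i\pi_i(E\phi_i)^2 .\tag{8.2}$$
By (8.1), $\sum_i\pi_iE\phi_i=-\int\psi$, so the last sum is at least $(\int\psi)^2$. Since $\min_z\int(\psi-z)^2=\int\psi^2-\frac12(\int\psi)^2$, it follows that
$$\mathbf u'\boldsymbol\Sigma\mathbf u\le\sum_ju_j^2EY_j^2+\int(\psi-z)^2\qquad\text{for every }z\in\mathbb R.\tag{8.3}$$

**Two auxiliary results.** We cut the rank scale at $\pm b$, where $0\le b<1$. Let $\beta_j$ and $\bar\psi$ be the means of $g_j$ and $\psi$ over $[-b,b]$, or their values at 0 if $b=0$. With $\omega(t)=b^2-t^2$, define
$$a_j=E(Y_j^2-b^2)_+,\qquad \kappa_j=\frac13\int_{-b}^b\omega g_j',\qquad \gamma_j=\pi_j\int_{b<|t|\le1}(g_j-\beta_j)(\operatorname{sgn}t-g_j).$$
All three integrands are nonnegative, and
$$EY_j^2=b^2+a_j-\tfrac32\kappa_j .\tag{8.4}$$
Let $\mathbf L=\mathbf 0$ if $b=0$. Otherwise define the positive semidefinite matrix $\mathbf L$ by
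$$\mathbf u'\mathbf L\mathbf u=\sum_j\pi_j\kappa_j(c_j-\bar c)^2,\qquad \bar c=\frac{\sum_j\pi_j\kappa_jc_j}{\sum_j\pi_j\kappa_j},\qquad \mathbf u\in\mathbb R^d .$$

**Lemma 8.1.** *For $\mathbf u\perp\mathbf e$,*
$$\sum_ju_j^2EY_j^2+\int_{-b}^b(\psi-\bar\psi)^2\le b^2\|\mathbf u\|^2+\sum_ja_ju_j^2-\mathbf u'\mathbf L\mathbf u .$$

*Proof.* For $b=0$ this is an identity. Let $b>0$, and take all integrals in this proof over $[-b,b]$. By (8.1),
$$\int\omega=3\sum_j\pi_j\kappa_j,\qquad \int\omega\psi'=3\sum_j\pi_j\kappa_jc_j .$$
Hence $\eta=\psi-\bar\psi-\bar ct$ satisfies $\int\eta=0$ and $\int2t\eta=\int\omega\eta'=0$.

The operator $\eta\mapsto-(\omega\eta')'$ has the rescaled Legendre polynomials as eigenfunctions, with eigenvalues $k(k+1)$. As $\eta$ is orthogonal to those of degree 0 and 1, we get $\int\eta^2\le\frac16\int\omega\eta'^2$.

The numbers $\pi_jg_j'(t)$ sum to 1. Jensen's inequality thus gives $\eta'^2\le\sum_j\pi_jg_j'\,(c_j-\bar c)^2$, and so $\int\eta^2\le\frac12\mathbf u'\mathbf L\mathbf u$. Since $\int t^2=\frac12\int\omega$,
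$$\int(\psi-\bar\psi)^2=\bar c^2\int t^2+\int\eta^2\le\frac32\bar c^2\sum_j\pi_j\kappa_j+\frac12\mathbf u'\mathbf L\mathbf u=\frac32\sum_j\kappa_ju_j^2-\mathbf u'\mathbf L\mathbf u .$$
The claim now follows from (8.4). $\square$

**Lemma 8.2.** *Let $0<\varepsilon\le\pi_j$, and let $b=0$ or $b\ge2\varepsilon$. Then $\gamma_j+\kappa_j\ge\varepsilon^2/3$.*

*Proof.* We drop the index $j$. Put $\xi_+=g(b)-\beta$, $\xi_-=\beta-g(-b)$ and $S_k=\xi_+^k+\xi_-^k$. Then $\xi_\pm\ge0$ and $S_1\le2$. Using $\pi\ge\varepsilon$ and $1\ge\varepsilon g'$, and substituting $x=|g-\beta|$, we obtain
$$\begin{aligned}\frac\gamma{\varepsilon^2}&\ge\int_{\xi_+}^{1-\beta}x(1-\beta-x)\,dx+\int_{\xi_-}^{1+\beta}x(1+\beta-x)\,dx\\&=\frac13-\frac{S_2}2+\frac{S_3}3+\beta^2+\frac\beta2(\xi_+^2-\xi_-^2).\end{aligned}$$
The last two terms sum to at least $-(\xi_+^2-\xi_-^2)^2/16\ge-S_4/16\ge-S_3/8$. Hence
$$\gamma/\varepsilon^2\ge\tfrac13-\tfrac12S_2+\tfrac5{24}S_3 .\tag{8.5}$$
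If $b=0$, then $\xi_\pm=0$ and the proof is complete.

Let $b\ge2\varepsilon$. On $[-b,b]$ the function $\varepsilon g'$ has values in $[0,1]$, mass $\mu=\varepsilon S_1\le b$ and first moment $\varepsilon b(\xi_+-\xi_-)$. We compare it with the indicator $I$ of $[-b,-b+\ell_-]\cup[b-\ell_+,b]$, where $\ell_\pm\ge0$ and $\ell_++\ell_-=\mu$.

The first moment of $I$ is $(\ell_+-\ell_-)(b-\mu/2)$. The choices $\ell_+=\mu$ and $\ell_-=\mu$ give the extreme first moments among all $[0,1]$-valued functions of mass $\mu$. So $\ell_\pm$ can be chosen to match the first moment of $\varepsilon g'$, and then
$$|\ell_+-\ell_-|\ge\varepsilon|\xi_+-\xi_-| .$$

The product of $\varepsilon g'-I$ with $(t+b-\ell_-)(b-\ell_+-t)$ is nonnegative. This quadratic differs from $\omega$ by an affine function. Therefore
$$3\varepsilon\kappa\ge\int_{-b}^b\omega I=h(\ell_+)+h(\ell_-)\ge h(\varepsilon\xi_+)+h(\varepsilon\xi_-),$$
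where $h(x)=bx^2-x^3/3$ and the last step uses the convexity of $h$ on $[0,b]$. As $b\ge2\varepsilon$, this gives $\kappa/\varepsilon^2\ge\frac23S_2-\frac19S_3$. Adding (8.5) proves the lemma. $\square$

**Proof of Theorem 3.1.** The equality statement follows from (2.4). Since $\lambda_d=0$ and $s_0=0$, it suffices to consider $m\le d-1$. Let $\boldsymbol\Pi$ be the projection onto $m$ leading eigenvectors of $\boldsymbol\Sigma$, chosen orthogonal to $\mathbf e$. We have to bound $\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma)$.

*Step 1.* Let $\widetilde g_j$ equal $\beta_j$ on $[-b,b]$ and $g_j$ elsewhere. Put
$$\mathbf v(t)=\big(\sqrt{\pi_j}\,\widetilde g_j(t)\big)_j,\qquad \mathbf B=\operatorname{diag}(a_1,\dots,a_d)+\int\mathbf v\mathbf v' .$$
Then $\int\psi^2=\int_{-b}^b(\psi-\bar\psi)^2+\int(\mathbf u'\mathbf v)^2$. By (8.3) with $z=0$ and Lemma 8.1, the form of $\boldsymbol\Sigma$ on $\mathbf e^\perp$ is bounded by that of $b^2\mathbf I+\mathbf B-\mathbf L$.

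Since $\mathbf B$ is positive semidefinite, $\operatorname{tr}(\boldsymbol\Pi\mathbf B)\le\operatorname{tr}\mathbf B-\mathbf e'\mathbf B\mathbf e$. By (8.1), $\mathbf e'\mathbf v(t)$ equals $t$ for $|t|>b$ and 0 otherwise. Thus
$$\mathbf e'\mathbf B\mathbf e=\int_b^1(t^2-b^2)+2\int_b^1t^2=1-b^2,$$
and we obtain
$$\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma)\le mb^2+\sum_ja_j+\int\|\mathbf v\|^2-(1-b^2)-\operatorname{tr}(\boldsymbol\Pi\mathbf L).\tag{8.6}$$

*Step 2.* Under $H_0^\pi$, (8.1) gives $\int\widetilde g_j=\int g_j=0$, and hence $\int(\operatorname{sgn}t-\widetilde g_j)=0$. Also $1-b^2=\sum_j\pi_j\int\widetilde g_j\operatorname{sgn}t$. It follows that
$$1-b^2-\int\|\mathbf v\|^2=\sum_j\pi_j\int(\widetilde g_j-\beta_j)(\operatorname{sgn}t-\widetilde g_j)=\sum_j\gamma_j .\tag{8.7}$$

*Step 3.* For each $i$, the sum over $j\ge i$ of $\pi_j$ times the law of $|Y_j|$ has mass $1-s_{i-1}$ and a density of at most 1 on $[0,1]$. Therefore
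$$\sum_{j\ge i}\pi_ja_j\le\int_{s_{i-1}}^1(t^2-b^2)_+ .$$
Multiply by $1/\pi_i-1/\pi_{i-1}\ge0$, with $1/\pi_0=0$, and sum over $i$. For $b=s_l$ the result is
$$\sum_ja_j\le\sum_{k>l}\frac1{\pi_k}\int_{s_{k-1}}^{s_k}(t^2-b^2)=\sum_{k>l}\Big(s_{k-1}s_k+\frac{\pi_k^2}3-b^2\Big).\tag{8.8}$$

*Step 4.* If $m=d-1$, take $b=s_0=0$. Lemma 8.2 gives $\gamma_j\ge\pi_j^2/3$ for all $j$, and the claim follows from (8.6)–(8.8).

If $m\le d-2$, take $l=d-m$ and $b=s_l$. By (8.6)–(8.8) it remains to show that
$$\sum_j\gamma_j+\operatorname{tr}(\boldsymbol\Pi\mathbf L)\ge\frac13\sum_{k>l}\pi_k^2 .\tag{8.9}$$

Since $\mathbf{Le}=\mathbf 0$, the trace is unchanged if $\boldsymbol\Pi$ is replaced by the projection $\boldsymbol\Pi+\mathbf{ee}'$ of rank $m+1$. Its range contains an $m$-dimensional subspace on which the linear functional $\bar c$ vanishes. On this subspace $\mathbf u'\mathbf L\mathbf u=\sum_j\kappa_ju_j^2$. As $\mathbf L$ is positive semidefinite, Ky Fan's minimum principle yields
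$$\operatorname{tr}(\boldsymbol\Pi\mathbf L)\ge\sum_{j\in J}\kappa_j,$$
where $J$ indexes the $m$ smallest $\kappa_j$.

Put $\varepsilon_j=\min(\pi_j,\pi_{l+1})$. Because $l\ge2$, we have $b\ge2\varepsilon_j$. By Lemma 8.2, the left side of (8.9) is at least
$$\sum_{j\in J}(\gamma_j+\kappa_j)\ge\frac13\sum_{j\in J}\varepsilon_j^2 .$$
The $m$ smallest of the $\varepsilon_j$ are $\pi_{l+1},\dots,\pi_d$, which proves (8.9). $\square$

**Proof of Theorem 3.2.** Let $\pi_i=1/d$ and $\boldsymbol\Sigma^{(l)}=\sum_{i\ge l}\boldsymbol\Sigma_i$. We first show that, for arbitrary distributions,
$$\operatorname{tr}\boldsymbol\Sigma^{(l)}\le d^{-2}\sum_{k\ge l}k(k-1).\tag{8.10}$$
Let $\rho_i=\sum_j\operatorname{sgn}(Y_i-Y_j)$. By (2.2), $d^2\boldsymbol\Sigma_i$ is the covariance matrix of $E(\boldsymbol\rho\mid Y_i)$. Put $\rho_i^\circ=\sum_{j<l}\operatorname{sgn}(Y_i-Y_j)$ for $i<l$ and $\rho^\circ_i=0$ otherwise. Since $\boldsymbol\rho^\circ$ is independent of $Y_l,\dots,Y_d$, Bessel's inequality gives
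$$d^2\operatorname{tr}\boldsymbol\Sigma^{(l)}\le E\|\boldsymbol\rho-\boldsymbol\rho^\circ\|^2 .$$
For $i<l$ we have $\rho_i-\rho_i^\circ=\zeta(Y_i)$, where $\zeta(t)=\sum_{j\ge l}\operatorname{sgn}(t-Y_j)$ is nondecreasing. Hence
$$(\boldsymbol\rho-\boldsymbol\rho^\circ)'\boldsymbol\rho^\circ=\sum_{i<j<l}\operatorname{sgn}(Y_i-Y_j)\,[\zeta(Y_i)-\zeta(Y_j)]\ge0,$$
and so $\|\boldsymbol\rho-\boldsymbol\rho^\circ\|^2\le\|\boldsymbol\rho\|^2-\|\boldsymbol\rho^\circ\|^2$. Almost surely,
$$\|\boldsymbol\rho\|^2=\sum_{k\le d}(2k-d-1)^2=\sum_{k\le d}k(k-1),\qquad \|\boldsymbol\rho^\circ\|^2=\sum_{k<l}k(k-1).$$
This proves (8.10).

Now let $\boldsymbol\Pi$ be any orthogonal projection of rank $m$. Then $\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma^{(l)})$ is bounded both by $\operatorname{tr}\boldsymbol\Sigma^{(l)}$ and by $\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma)$. By (8.10) and Theorem 3.1,
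$$\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Sigma^{(l)})\le d^{-2}\sum_{k\ge\max(l,\,d-m+1)}k(k-1).\tag{8.11}$$
With $1/n_0=0$, (2.3) can be written as
$$\mathbf V=\frac N4\sum_l\Big(\frac1{n_l}-\frac1{n_{l-1}}\Big)\boldsymbol\Sigma^{(l)} .$$
The coefficients are nonnegative. Summing (8.11) with them gives $\operatorname{tr}(\boldsymbol\Pi\mathbf V)\le\frac N{4d^2}\sum_{k>d-m}k(k-1)/n_k$. The equality statement follows from (2.3) and (2.4). $\square$

**Proof of Theorem 3.3.** Under the hypothesis, $E\phi_i=-E\psi(Y_i)$. By Jensen's inequality, the last sum in (8.2) is at most $\frac12\int\psi^2$. Summing (8.2) over an orthonormal basis of $\mathbf e^\perp$ gives
$$\operatorname{tr}\boldsymbol\Sigma\ge\Big(1-\frac1d\Big)\sum_jEY_j^2+\frac12\int\Big(\frac1d\sum_jg_j^2-t^2\Big)=\frac{d-1}3+\frac1{2d}\sum_j\int(g_j-t)^2 .$$
The last term vanishes only if the $Y_j$ have the same law, that is, if the $F_j$ coincide. In that case $\psi=0$ and $\boldsymbol\Sigma=\frac13(\mathbf I-\mathbf{ee}')$. $\square$

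**Proof of Lemma 4.1.** The case $\nu=1$ is trivial, so let $\nu\ge2$. We may assume that all weights are positive. Otherwise add $\delta$ to each weight and $(\nu+2)\delta$ to $x$, and let $\delta\downarrow0$.

By increasing entries of $\boldsymbol\theta$, we may also assume that $\boldsymbol\theta$ is majorized by $\boldsymbol\theta^*$. It is then reached from $\boldsymbol\theta^*$ by finitely many transfers from a larger to a smaller entry (Marshall et al., 2011, 5.A.9 and 2.B.1). For $\Psi(\boldsymbol\theta)=P(\sum_k\theta_kC_k^2>x)$, differentiation of the Laplace transform gives
$$\frac{\partial\Psi}{\partial\theta_i}-\frac{\partial\Psi}{\partial\theta_j}=-2(\theta_i-\theta_j)\varphi'(x).$$
Here $\varphi$ is the density of $W=\sum_{k=1}^{\nu+4}\tau_kC_k^2$, where $\boldsymbol\tau$ consists of $\boldsymbol\theta$ and two further copies each of $\theta_i$ and $\theta_j$.

A sum of independent gamma variables is unimodal (Yamazato, 1978). Let $M>0$ be a mode of $\varphi$. It suffices to show that
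$$M\le\frac{\nu+2}{\nu+4}\sum_k\tau_k .\tag{8.12}$$
Indeed, along all transfers the right side is at most $x_0(\boldsymbol\theta^*)\le x$. Then $\varphi'(x)\le0$, and no transfer increases $\Psi$.

Let $\varphi_k$ be the density of $W+\tau_k\chi_2^2$, with independent summands. Laplace transforms show that
$$y\varphi(y)=\sum_k\tau_k\varphi_k(y),\qquad 2\tau_k\varphi_k'=\varphi-\varphi_k .$$
Put $A_k=\varphi_k(M)/\varphi(M)$. The first identity gives $M=\sum_k\tau_kA_k$. Differentiating it at $M$ gives $1=\frac12\sum_k(1-A_k)$, so $\sum_kA_k=\nu+2$.

Finally, $\varphi_k(M)=E\varphi(M-\tau_k\chi_2^2)$, and $\varphi$ is nondecreasing to the left of $M$. So the $A_k$ and the $\tau_k$ are oppositely ordered, and Chebyshev's sum inequality yields (8.12). $\square$

**Proof of Theorem 4.2.** Take any sequence $\mathbf F_N\in\mathcal H_N$. The corresponding matrices $\boldsymbol\Sigma$ are bounded, so every subsequence has a further subsequence along which they converge to some $\boldsymbol\Sigma_\infty$.

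By (2.1), the vector $(\sqrt{12n_i}(\widehat r_i-\frac12))_i$ differs from its linear part by $o_P(1)$. The linear part is a sum of independent centered vectors whose norms are uniformly $O(N^{-1/2})$. By (2.3) and Lindeberg's theorem,
$$P(K_N>x)\to P\Big(\sum_{k=1}^{d-1}3\lambda_k(\boldsymbol\Sigma_\infty)C_k^2>x\Big),\tag{8.13}$$
because the limit law has no atom at $x>0$.

The inequalities of Theorem 3.1 pass to the limit, so Lemma 4.1 bounds (8.13) by $P(Q^*>x)$. The nested distributions belong to every $\mathcal H_N$ and attain this value. $\square$

**Proof of Theorem 5.1.** Let $\pi_i=1/d$, $m\le d-1$ and $b=(d-m)/d$. Repeat Step 1 of the proof of Theorem 3.1 with $z=\bar\psi$ and $v_j=\sqrt{\pi_j}(\widetilde g_j-\beta_j)$. Since $\sum_j\pi_j\beta_j=0$, the function $\mathbf e'\mathbf v$ is unchanged and (8.6) remains valid.

For $|t|\le b$ we now have $\mathbf v(t)=\mathbf 0$. For $|t|>b$ the numbers $g_j(t)-\beta_j$ have a common sign, modulus at most 2 and mean $t$. Hence $\|\mathbf v(t)\|^2\le2|t|$ and $\int\|\mathbf v\|^2\le2(1-b^2)$. Inequality (8.8) does not use the hypothesis, so
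$$\sum_{k\le m}\lambda_k(\boldsymbol\Sigma)\le d^{-2}\sum_{k>d-m}\Big[k(k-1)+\frac13+(2k-1)\Big]\le d^{-2}\sum_{k>d-m}k(k+1).$$
As $\lambda_d=0$, the final bound also holds for $m=d$.

Thus (8.11) holds for arbitrary distributions with $k(k+1)$ in place of $k(k-1)$. The same summation as before bounds $\boldsymbol\lambda(\mathbf V)$, and applied to (8.10) it bounds $\operatorname{tr}\mathbf V$. Both claims follow from $\lambda_k(\mathbf{TV})=\lambda_k(\mathbf{TVT})\le\lambda_k(\mathbf V)$. $\square$

**Proof of Theorem 6.1.** Here $\Lambda_k=3k(k-1)/d^2$, and
$$\sum_k\Lambda_k=\frac{d^2-1}d,\qquad\sum_k\Lambda_k^2=\frac{3(d^2-1)(3d^2-2)}{5d^3}.\tag{8.14}$$
We first check that $x_0(\boldsymbol\Lambda)\le\chi^2_{d-1,0.95}$. This is trivial for $d=2$. For $d\ge3$,
$$x_0(\boldsymbol\Lambda)=\frac{d+1}{d+3}\Big(\frac{d^2-1}d+\frac{12(d-1)^2}{d^2}\Big)<\frac{(d+1)(d+12)}{d+3}<d+10 .$$
For $d\le19$ the values are listed below, with $x_0$ rounded up and the quantile rounded down.

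| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $x_0$ | 5.34 | 7.50 | 9.36 | 11.02 | 12.54 | 13.97 | 15.31 | 16.61 | 17.86 |
| Quantile | 5.99 | 7.81 | 9.48 | 11.07 | 12.59 | 14.06 | 15.50 | 16.91 | 18.30 |

| $d$ | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
|---|---|---|---|---|---|---|---|---|
| $x_0$ | 19.07 | 20.26 | 21.42 | 22.57 | 23.70 | 24.82 | 25.92 | 27.02 |
| Quantile | 19.67 | 21.02 | 22.36 | 23.68 | 24.99 | 26.29 | 27.58 | 28.86 |

For $\nu=d-1\ge19$ it suffices that $\chi^2_{\nu,0.95}>\nu+11$. This holds for $\nu=19$ and $\nu=20$, where the quantiles exceed 30.14 and 31.41. The density $f_{\nu+2}$ of $\chi^2_{\nu+2}$ decreases on $[\nu,\infty)$. Hence, for $x\ge\nu$,
$$P(\chi^2_{\nu+2}>x+2)-P(\chi^2_\nu>x)=2f_{\nu+2}(x)-\int_x^{x+2}f_{\nu+2}\ge0,$$
and the inequality extends to all $\nu\ge19$ by induction.

(a), (b) Theorem 4.2 now applies to $x=\chi^2_{d-1,1-\alpha}$ and gives the supremum. For the infimum, let $\bar\lambda$ be the mean of the $d-1$ weights in (8.13). The constant vector $(\bar\lambda,\dots,\bar\lambda)$ is majorized by these weights, and their threshold is at most $x_0(\boldsymbol\Lambda)$. By Lemma 4.1, the limit (8.13) is at least $P(\bar\lambda\chi^2_{d-1}>x)$.

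Theorem 3.3 gives $\bar\lambda\ge1$ along any sequence in $\mathcal H$, and $\bar\lambda>1$ for fixed distributions which do not all coincide. Identical distributions give the limit $\alpha$.

(c) Since $\alpha_d^*\ge\alpha$, we have $x_\alpha^*\ge\chi^2_{d-1,1-\alpha}\ge x_0(\boldsymbol\Lambda)$, and Theorem 4.2 applies.

(d) The weights $\Lambda_k$ are bounded by 3. By (8.14) and Lyapunov's theorem, $(Q^*-d)/\sqrt{18d/5}$ is asymptotically standard normal. The claim follows from
$$\chi^2_{d-1,1-\alpha}=d+\sqrt{2d}\,\Phi^{-1}(1-\alpha)+o(\sqrt d).\qquad\square$$

**Proof of Corollary 6.2.** In the balanced design $\mathbf V$ is a multiple of $\boldsymbol\Sigma$. Theorem 3.3 gives $\operatorname{tr}(3\boldsymbol\Sigma)\ge d-1$. Weak majorization of nonnegative vectors orders their sums of squares, so Theorem 3.1 and (8.14) give $\operatorname{tr}(9\boldsymbol\Sigma^2)<9(d^2-1)/(5d)$. Hence
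$$f>\frac59\cdot\frac{d(d-1)}{d+1}>\frac59(d-2).$$
For the nested distributions, (8.14) gives $f=5d(d^2-1)/(9d^2-6)<\frac59d$. $\square$
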